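# AN AUTOMATIC PENALTY FOR THE UNIMODAL DENSITY ESTIMATOR AND THE ATTAINABLE ACCURACY FOR THE HEIGHT OF THE PEAK

Claude

*Autonomous unpublished manuscript*

*Abstract:* The penalty that keeps a unimodal density estimate from spiking has had to be matched to the unknown shape of the peak. We choose the mode and the penalty $\alpha$ together by maximizing $\alpha^\kappa$ times the likelihood, where $\kappa$ is a sufficiently large constant. The population version of this criterion defines a critical level $\lambda_n(f)$. For every unimodal density $f$ on the line and every $n>C\kappa$, the fitted height lies between $\lambda_{n/(C\kappa)}(f)$ and the true height with probability at least $1-e^{-\kappa/C}$. No smoothness, boundedness or tail condition is needed. Conversely, no lower confidence bound for the height, even one designed for $f$, reliably exceeds $(1+O(n^{-1/2}))\lambda_{Cn}(f)$ at all unimodal rearrangements of the top of $f$. The critical level thus gives the attainable accuracy for each peak, in the worst case over its rearrangements, up to this factor and a constant factor in the sample size. A second, theoretical estimator attains the bound for densities with convex level sets in any fixed dimension. When the mode is known, no estimator has the corresponding optimality property.

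*Key words and phrases:* Adaptive estimation, excess mass, local minimax bound, one-sided inference, penalized likelihood, spiking.

## 1. Introduction

Suppose that $X_1,\ldots,X_n$ are drawn independently from a unimodal density $f$, and that we wish to estimate $f$ together with the height $M=\sup f$ of its peak. The estimator of Grenander (1956) needs no bandwidth, but it overshoots at the mode. Woodroofe and Sun (1993) removed the spike for monotone densities by subtracting $n\alpha$ times the fitted height from the log likelihood. Meyer (2001) carried this penalty over to unimodal densities and let the likelihood choose the mode. Her simulations show what remained to be done. The fitted density and mode were insensitive to $\alpha$, but the fitted height was not: $n^{-3/5}$ suited smooth peaks and $n^{-2/3}$ suited pointed ones.

Existing remedies assume more than unimodality. Sun and Woodroofe (1996) and Kulikov and Lopuhaä (2006) tune estimates of the height under an expansion of $f$ at a known mode. Doss and Wellner (2016) obtain limit laws for the height of the log-concave estimator. For convex regression functions, Cai, Chen and Zhu (2024) find the accuracy with which the extreme value can be estimated at each function, and attain it with one procedure. Convexity, however, excludes shoulders and narrow spikes. For the location of the mode, Arias-Castro, Qiao and Zheng (2022) adapt to peaks that behave like an unknown power of the distance.

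Under unimodality alone there are the confidence envelopes of Hengartner and Stark (1995), whose rates carry logarithmic factors. Such factors are unavoidable when a maximum is estimated uniformly over a smoothness class (Lepski (1993)). To our knowledge, it has not been known which peaks require them, or whether one estimator can avoid them at all the others.

A spike of negligible mass can be added to any peak, so $M$ can be bounded only from below (compare Donoho (1988)). Call a statistic *non-spiking at level $\epsilon$* if, for every unimodal density, it exceeds the height with probability at most $\epsilon$. We ask how close to $M$ such a statistic can come at a given peak.

Section 2 gives a rule for the penalty and bounds the resulting height at every unimodal density on the line. Section 3 contains the matching lower bound, the extension to $\mathbb R^d$, and the contrast with a known mode. Examples are in Section 4, and the longer proofs are in Section 5. The constants are not evaluated, so the results do not recommend a numerical value of $\kappa$.

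## 2. Automatic Penalized Estimator

Let $N(A)$ be the number of observations in $A$, and let $|A|$ be Lebesgue measure. In this section the observations are real. For a mode $m$ and a penalty $\alpha>0$, let $\hat g_{m,\alpha}$ maximize

$$l_n(g)-n\alpha g(m),\qquad l_n(g)=\sum_{i=1}^n\log g(X_i)-n\int g,$$

over nonnegative unimodal functions with mode $m$ and closed level sets. This is Meyer's criterion with closed in place of half-open intervals, and with the Lagrange multiplier fixed at one. Dividing the fit by its area gives the penalized density estimate for a slightly smaller penalty.

The fit is best described by its level sets, as in Polonik (1998). If $g$ has height $t$ and level sets $J(u)=\{g\ge u\}$, then

$$l_n(g)=n\log t+\int_0^t\{N(J(u))-nu|J(u)|-n\}\frac{du}u. \tag{1}$$

Put $e_m(u)=\max_{I\ni m}\{N(I)-nu|I|\}$, the maximum being over closed intervals, and let $I_m(u)$ be the largest maximizer. These intervals decrease in $u$ and are the level sets of Grenander's estimator $\bar f_m$. By (1), $\hat g_{m,\alpha}=\min(\bar f_m,t)$, where $t$ solves

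$$\hat\alpha_m(t):=\frac{e_m(t)}{nt}=\alpha.$$

Our rule is to maximize $\alpha^\kappa\exp l_n(\hat g_{m,\alpha})$ over $m$ and $\alpha$. Equivalently, $(\hat m,\hat t)$ maximizes

$$S(m,t)=l_n(\min(\bar f_m,t))+\kappa\log\hat\alpha_m(t), \tag{2}$$

and the fit is $\hat g=\min(\bar f_{\hat m},\hat t)$.

Replacing $m$ by an observation in $I_m(t)$ cannot decrease $S$, so we take $\hat m$ to be an observation. A maximizer exists when $1<\kappa<n$, because $S(X_i,t)\to-\infty$ as $t\to0$ or $t\to\infty$. The rule is equivariant under changes of location and scale.

We next define the population version, in any dimension. A density $f$ on $\mathbb R^d$, with law $P$, is *unimodal* if the sets $K_t=\{f\ge t\}$ are convex. We use the version for which these sets are closed and $M=\sup f\le\infty$ is the essential supremum. Write

$$V(t)=|K_t|,\qquad p(t)=P(K_t),\qquad E(t)=\int(f-t)_+=p(t)-tV(t).$$

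Here $E$ is the excess mass of Müller and Sawitzki (1991), and $\alpha(t)=E(t)/t$ is the penalty that would cut $f$ at height $t$. For $\nu>1$, the *critical level* $\lambda_\nu=\lambda_\nu(f)$ is the largest maximizer on $(0,M)$ of

$$G_\nu(t)=\nu\int^t\alpha(u)\,du+\log\alpha(t). \tag{3}$$

It exists because $G_\nu\to-\infty$ at both ends. It depends on $f$ only through the volumes $V(t)$.

**Lemma 1.** *Let $\lambda=\lambda_\nu$ and $r(t)=\nu\int_t^\lambda\alpha$.*

(a) *$p(\lambda)=\nu E(\lambda)^2$, and hence $\nu^{-1}\le E(\lambda)\le\nu^{-1/2}$.*

(b) *For $t\le\lambda$, we have $\lambda/t\le\alpha(t)/\alpha(\lambda)\le e^{r(t)}$ and $p(t)/t^2\le e^{2r(t)+2}p(\lambda)/\lambda^2$.*

(c) *For $y\ge0$, we have $\nu\int_\lambda^{\lambda(1+y)}\alpha\le\log(1+\nu E(\lambda)y)$.*

(d) *If $\nu'>\nu$, then $\lambda_{\nu'}\ge\lambda$ and $\nu'\int_\lambda^{\lambda_{\nu'}}\alpha\ge\nu'/(4\nu)-1$.*

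**Proof.** The function $\alpha$ is convex, $t\alpha(t)$ is nonincreasing, and $\alpha'(t-)=-p(t)/t^2$. Convexity and $G_\nu'(\lambda-)\ge0\ge G_\nu'(\lambda+)$ give $\alpha'(\lambda)=-\nu\alpha(\lambda)^2$. This proves (a), since $E\le p\le1$.

The first part of (b) follows from $G_\nu(t)\le G_\nu(\lambda)$. For the second, take $t'<t$ with $r(t')=r(t)+1$. Then $-\alpha'(t-)\le\alpha(t')/(t-t')\le\nu\alpha(t')^2$.

For (c), the inequality $G_\nu\le G_\nu(\lambda)$ says that $\exp(\nu\int_\lambda^t\alpha)$ has derivative at most $\nu\alpha(\lambda)$.

In (d), the order of the levels holds because $G_{\nu'}-G_\nu$ is increasing. With $z=1/(2\nu\alpha(\lambda))$, convexity gives $\alpha\ge\alpha(\lambda)/2$ on $[\lambda,\lambda+z]$. So the integral is at least $G_{\nu'}(\lambda+z)-G_{\nu'}(\lambda)\ge\nu'/(4\nu)-\log2$. ∎

The proofs of (a) and (b) apply equally to $\hat\alpha_{\hat m}$, with $\nu=n/\kappa$, $\lambda=\hat t$ and $p(t)=N(I_{\hat m}(t))/n$. In particular,

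$$e_{\hat m}(\hat t)^2=\kappa N(I_{\hat m}(\hat t)). \tag{4}$$

Thus the fitted height lies $\sqrt\kappa$ Poisson standard errors below the empirical density of the modal interval, and $\hat g$ has area at least $1-\sqrt{\kappa/n}$. Equation (4) leaves at most $n$ candidates for each $m$, so (2) can be maximized in $O(n^2)$ operations.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\kappa\ge C$ and $n>C\kappa$, and let $f$ be any unimodal density on $\mathbb R$, with a mode $\mu$. With probability at least $1-e^{-\kappa/C}$,*

$$\lambda_{n/(C\kappa)}(f)\le\hat t\le M\qquad\text{and}\qquad\int|\hat g-\bar f_\mu|\le C\sqrt{\kappa/n}.$$

The exponent $\kappa$ therefore acts as a confidence level and need not be matched to $f$. By the second inequality, the fit inherits the $L_1$ accuracy of the estimator that knows the mode, up to a term of order $n^{-1/2}$.

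## 3. Estimation of the Height

The part of $f$ above the critical level can be hidden by rearranging it.

**Theorem 2.** *For each $0<\epsilon<1$ there is a constant $C_\epsilon>1$ with the following property. Let $f$ be unimodal on $\mathbb R^d$, let $n\ge1$, and put*

$$\lambda=\lambda_{C_\epsilon n}(f),\qquad f_0=\frac{\min(f,\lambda)}{1-E(\lambda)}.$$

*There are unimodal densities $f_\theta$, $0<\theta<1$, which equal $f$ outside $K_\lambda$ and have the same level set volumes as $f$, such that $\int_0^1f_\theta^{\otimes n}d\theta$ is within $\epsilon$ of $f_0^{\otimes n}$ in total variation.*

**Corollary 1.** *In Theorem 2, put $\lambda^+=\lambda/(1-E(\lambda))$. If $T$ is non-spiking at level $\epsilon$, then $T\le\lambda^+$ with probability at least $1-2\epsilon$ under some $f_\theta$. If $M<\infty$, then*

$$M-\lambda^+\ge(M-\lambda)(1-p(\lambda)), \tag{5}$$

*and every estimator of the height, spiking or not, errs by at least $(M-\lambda^+)/2$ with probability at least $(1-\epsilon)/2$ under $f_0$ or some $f_\theta$.*

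**Proof.** The height of $f_0$ is $\lambda^+$ and that of each $f_\theta$ is $M$, so the probability statements follow from Theorem 2. Inequality (5) follows from $E(\lambda)\le(1-\lambda/M)p(\lambda)$. ∎

Every $f_\theta$ has the same critical levels as $f$. Thus Theorem 1 matches, up to a constant factor in the sample size, any non-spiking procedure that is told $f$ apart from the arrangement of its top. The only other discrepancy is the factor $\lambda^+/\lambda=1+O(n^{-1/2})$. By (5), it affects the order of the error only when $K_\lambda$ carries nearly all the mass. For a fixed density that is not uniform, this does not happen for large $n$.

The critical level is also attainable in higher dimensions. The estimator, described in Section 5, is not intended for practical use.

**Theorem 3.** *For each $d$ there is a constant $C_d$ with the following property. Let $0<\epsilon<1/2$ and $\nu=n/(C_d\log(1/\epsilon))>1$. There is a statistic $\hat M$, depending only on $d$, $\epsilon$ and the sample, such that*

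(a) *$\hat M\le\sup f$ with probability at least $1-\epsilon$ for every density $f$ on $\mathbb R^d$;*

(b) *$\hat M\ge\lambda_\nu(f)$ with probability at least $1-\epsilon$ for every unimodal $f$.*

It matters that the mode is unknown. Among nonincreasing densities on $[0,\infty)$ there is nothing to rearrange, and no constant factor in the sample size lets one procedure compete with those designed for each $f$. The argument is of the kind introduced by Lepski (1990).

**Proposition 1.** *Fix a level $0<\epsilon<1/2$. For large $n$ there are nonincreasing densities $f_1,\ldots,f_J$ on $[0,1]$, with heights $1+\Delta_j$, such that:*

(a) *for each $j$, some non-spiking statistic based on $n/\sqrt{\log\log n}$ observations has error $o_p(\Delta_j)$ at $f_j$, uniformly in $j$;*

(b) *every statistic based on $n$ observations that exceeds $1$ with probability at most $\epsilon$ under the uniform density has error at least $\Delta_j$, with probability at least $1-\epsilon-o(1)$, at some $f_j$.*

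**Proof.** Take $J=\lfloor(\log n)/4\rfloor$, $h_j=4^{-j}$, $\delta_j^2=(\log J)/(2nh_j)$ and $f_j=1+\delta_j(1_{[0,h_j]}-h_j)$. The binomial lower confidence bound for $P[0,h_j]/h_j$ gives (a). Under the uniform density, the average of the $J$ likelihood ratios has second moment at most $J^{-2}\sum_{j,k}J^{2^{-|j-k|-1}}$. This tends to one, which gives (b). ∎

## 4. Examples

*Power peaks.* Suppose that $V(t)\asymp(M-t)^\gamma$ as $t\uparrow M<\infty$, with $\gamma>0$. Lemma 1(a) gives

$$M-\lambda_n\asymp n^{-1/(2+\gamma)},\qquad\alpha(\lambda_n)\asymp n^{-(1+\gamma)/(2+\gamma)}.$$

For the Gaussian and gamma densities in Meyer's study, $\gamma=1/2$, so the error is $n^{-2/5}$ and the critical penalty is $n^{-3/5}$. For her two pointed densities, $\gamma=1$, and these become $n^{-1/3}$ and $n^{-2/3}$. Criterion (3) thus recovers both of her choices.

In $\mathbb R^d$, suppose that $M-f(x)\asymp\sum_j|\langle a_j,x-\mu\rangle|^{\beta_j}$ near the mode. Then $\gamma=\sum_j1/\beta_j$. Theorem 3 attains the rate without a logarithm, and without knowledge of the basis $(a_j)$ or the exponents.

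*Poles.* If $f(x)\asymp\|x-\mu\|^{-\beta}$ near the mode, with $0<\beta<d$, then $\lambda_n\asymp n^{\beta/(d-\beta)}$. This is the optimal rate of growth for a non-spiking estimate, in the sense of Corollary 1.

*A spike on a plateau.* Let $f$ be proportional to $1+\delta1_A$ on $[0,1]$, where $A$ is an interval of length $h$. Let $\delta,h\to0$ with $n\delta^2h\sim a\log(1/h)$. The equation $p=nE^2$ has two roots,

$$t_1=1-n^{-1/2},\qquad t_2=M-\sqrt{M/(nh)},$$

and $G_n(t_2)-G_n(t_1)=\frac12(a-1+o(1))\log(1/h)$. The critical level is on the plateau when $a<1$ and near the top of the spike when $a>1$. The balance between bias and variance alone does not decide the matter. The global maximization in (3) supplies the logarithm when it is needed.

## 5. Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute in the first two proofs and depend only on $d$ in the third.

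### Proof of Theorem 1

Let $\Lambda=nP$. Fix $x_0\ge1$ and an interval $K$ with $D_0=\Lambda(K)\ge1$. For $y\ge D_0$, let $\mathcal J(y)$ be the set of intervals $I$ with $\Lambda(\operatorname{conv}(I\cup K))\le y$. Put

$$Z(y)=\sup_{I\in\mathcal J(y)}|N(I)-\Lambda(I)|,\qquad x(y)=x_0+\log(y/D_0),\qquad y_j=2^jD_0\quad(j\ge0).$$

**Lemma 2.** *With probability at least $1-e^{-x_0}$, the following hold for all $y\ge D_0$.*

(a) *$Z(y)\le C\{\sqrt{y\,x(y)}+x(y)\}$.*

(b) *For all $m$ and all $L>0$,*

$$\int_1^\infty\sup_{m\in I\in\mathcal J(y)}[N(I)-v\max(\Lambda(I),L)]_+\frac{dv}v\le C\{x(y)+\log_+(y/L)\}.$$

(c) *If $D_0\ge x_0$, then $\sum_{j:\,y_j\le2y}Z(y_j)^2/y_j\le Cx(y)$.*

**Proof.** Transform the line by $n$ times the distribution function, and center $K$ at zero. Then $\Lambda$ is Lebesgue measure on an interval, and members of $\mathcal J(y)$ lie in $[-y,y]$.

For integers $i,J\ge0$, let $a=2^{-J}y_i$ and $z\in a\mathbb Z\cap[-y_i,y_i]$. Put $Q_j=[z-2^{j+1}a,z+2^{j+1}a]$ for $0\le j\le J$, and $Q_{-1}=\emptyset$. Let $\zeta_j$ be the supremum of $|N-\Lambda|$ over intervals in $Q_j\setminus Q_{j-1}$. Define

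$$h(\zeta,a)=\int_1^\infty[\zeta-(v-1)a]_+\frac{dv}v=(a+\zeta)\log(1+\zeta/a)-\zeta,\qquad T=\sum_{j=0}^Jh(\zeta_j,2^ja).$$

Rescaling either argument of $h$ by a constant changes $h$ by a bounded factor.

Suppose first that the sample size is Poisson with mean $n$. The summands of $T$ are then independent, and Doob's inequality for the exponential martingale gives them uniformly exponential tails. Hence $T\le C(J+1+x)$ except with probability $e^{-x}$. The parts of $T$ due to upward and downward deviations are each monotone in the sample size, and $n$ is a median of that size. So the same bound, with another $C$, holds for fixed $n$. There are at most $2^{J+2}$ values of $z$. A union bound now gives $T\le C(x_0+i+J)$ for all $i,J,z$, except with probability $e^{-x_0}$.

Choose $i$ with $y\le y_i<2y$. Part (a) is the case $J=z=0$.

For (b), take the least $J$ with $a\le L$, and take $z$ within $a$ of $m$. If $j$ is least with $I\subset Q_j$, then $\max(\Lambda(I),L)\ge2^{j-1}a$. Therefore

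$$N(I)-v\max(\Lambda(I),L)\le\sum_{l=0}^J[2\zeta_l-(v-1)2^la/4]_+,$$

and the integral is at most $CT$.

For (c), take $z=0$ and $a=D_0$. Since $h(\zeta_j,y_j)\le C(x_0+j)\le Cy_j$, we have $\zeta_j^2/y_j\le Ch(\zeta_j,y_j)$. Apply the Cauchy–Schwarz inequality with geometric weights to $Z(y_j)\le2\sum_{l\le j}\zeta_l$. ∎

**Proof of the Theorem.** Write $e=e_{\hat m}$, $I(u)=I_{\hat m}(u)$ and $k=N(I(\hat t))$. By (4), $e(\hat t)=\sqrt{\kappa k}$, so $k\ge\kappa$.

Let $s$ be the largest $u\le\hat t$ for which $I(u)$ meets $K_u$. It exists because both families are compact, decreasing and left continuous, and $f(\hat m)>0$. Then

$$f\le s\ \text{ on } I(u),\qquad s<u\le\hat t. \tag{6}$$

Put $W=\int_s^{\hat t}e(u)\,du/u$. For any competitor $(m',t')$ and any $u\le\min(\hat t,t')$, (1) and (2) give

$$0\le\int_0^u(e-e_{m'})\frac{dv}v+\int_u^{\hat t}e\,\frac{dv}v-\int_u^{t'}e_{m'}\frac{dv}v+\kappa\log\frac{e(\hat t)\,t'}{e_{m'}(t')\,\hat t}. \tag{7}$$

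Fix a small constant $c_0$ and a large constant $b$, and let $\kappa$ be large. We work on the events of Lemma 2, with $x_0=c_0\kappa$, for two choices of a level $\tau$ and an interval $K$.

(A) This choice is needed only if $M<\infty$. Let $\tau=\sup\{t<M:np(t)(1-t/M)^2\ge1\}$. Take a closed interval $K$ with $\{f>\tau\}\subset K\subset K_\tau$ and $D_0=(1-\tau/M)^{-2}$.

(B) Let $\nu=n/(b\kappa)$, $\tau=\lambda_\nu$ and $K=K_\tau$. This choice is used only when $s\le\tau$.

In either case put $K^+=K\cup K_s$, $D=\Lambda(I(s)\cup K^+)$ and $x=x(D)$. The set $I(s)\cup K^+$ is an interval. Since $k\ge\kappa$ and $x\le c_0\kappa+\log D$, Lemma 2(a) gives

$$D\ge\kappa/2,\qquad Z(D)\le C\sqrt{Dx}\le D/16,\qquad k\le2D.$$

The first two steps apply to both choices.

*Step 1: a narrow modal interval requires a large gain in likelihood.* We show that

$$\kappa\log\frac{D\hat t}{ks}\le C(W+\kappa+x). \tag{8}$$

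If $\Lambda(I(s))\ge D/2$, then $N(I(s))\ge D/4$. Lemma 1(b) for the fit gives $N(I(s))/s^2\le e^{2W/\kappa+2}k/\hat t^2$, and (8) follows.

Otherwise $\Lambda(K^+)\ge D/2$. Let $m'$ divide $K^+$ into parts of equal mass, and put

$$q=Z(D)+\sqrt{\kappa D}/32,\qquad\delta=4q/D\le1/2,\qquad s'=(1-\delta)\min(s,\tau).$$

For $u\le s'$ and an interval $A\subset K^+$, we have $N(A)-nu|A|\ge\delta\Lambda(A)-Z(D)$. Taking $A=K^+$ gives $e_{m'}(s')\ge q$.

If $I(u)$ misses $m'$, adjoin to it the part of $K^+\setminus I(u)$ on the side of $m'$. This part has mass at least $D/4$, so its contribution is nonnegative. Hence $e_{m'}\ge e$ on $(0,s']$.

Also $\log(s/s')\le C\delta$. This is clear if $s\le\tau$. If $s>\tau$, we are in case (A) with $D_0\ge D/2$, and $\log(M/\tau)\le2D_0^{-1/2}\le C\delta$.

Let $u$ be the largest point of $[s',s]$ with $e(u)\ge q$, and apply (7) to $(\hat m,u)$. If there is no such point, apply it to $(m',s')$. Either way,

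$$\kappa\log\frac{q\hat t}{s\sqrt{\kappa k}}\le W+q\log(s/s')\le W+C(\kappa+x).$$

Since $q\ge\sqrt{\kappa D}/32$ and $\hat t\ge s$, this proves (8).

*Step 2: the gain above $s$ is due to noise.* Suppose that $s<\hat t$. Put $\eta=\sqrt{\kappa/k}$ and

$$L=ns|I(\hat t)|=(1-\eta)ks/\hat t.$$

This is positive because $k>1$. Let

$$W^+=W+\int_{\hat t}^\infty[k-nu|I(\hat t)|]_+\frac{du}u.$$

The last integral equals $\kappa\{-\log(1-\eta)-\eta\}/\eta^2$, which is at least $\kappa\{1-\log(1-\eta)\}/3$. Together with (8), this gives

$$\kappa\{1+\log_+(D/L)\}\le C(W^++x).$$

By (6), $ns|I(u)|\ge\max(\Lambda(I(u)),L)$ for $s<u\le\hat t$. So Lemma 2(b), with $v=u/s$, gives $W^+\le C\{x+\log_+(D/L)\}$. For large $\kappa$ we conclude that

$$\kappa\{1+\log_+(D/L)\}\le Cx,\qquad W\le Cx. \tag{9}$$

The second inequality is trivial when $s=\hat t$.

*Step 3: the fit does not spike.* Use choice (A), and suppose that $\hat t>M$. Then $s\le M<\hat t$, so (9) holds. For small $c_0$ it implies $x_0\le x/2$, and then

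$$\log(L/D_0)\ge x/2-Cx/\kappa\ge x/4.$$

Put $L'=nM|I(\hat t)|$. Then $k>L'\ge L\ge2D_0$. Since $nE(\tau)\le(1-\tau/M)D_0$,

$$\Lambda(I(\hat t))\le n\tau|I(\hat t)|+nE(\tau)\le L'-\frac{L'-D_0}{\sqrt{D_0}}\le L'\Big(1-\frac1{2\sqrt{D_0}}\Big)=:L''.$$

Apply Lemma 2(b) with $L''\ge L/2$ in place of $L$. We obtain

$$e^{x/4}/8\le L'/(8D_0)\le h(L'-L'',L'')\le Cx.$$

This is false for large $\kappa$, because $x\ge c_0\kappa$. Hence $\hat t\le M$.

*Step 4: the fit reaches the critical level.* Use choice (B), and suppose that $s<\lambda_{\nu/8}$. By Lemma 1(d), $r:=\nu\int_s^\tau\alpha\ge1$. By Lemma 1(a) and (b),

$$nE(\tau)=\sqrt{b\kappa D_0},\qquad D_0\ge b\kappa,\qquad\tau/s\le e^r,\qquad\Lambda(K_s)\le e^{2r+2}D_0.$$

We first bound $D$. Take $s_1<s$ with $\nu\int_{s_1}^s\alpha=1$. Then $E(s_1)\le e^{r+1}E(\tau)$ and $1-s_1/s\ge1/(2\nu E(s_1))$. Since $ns|I(s)|\le N(I(s))$,

$$\Lambda(I(s))\le ns_1|I(s)|+nE(s_1)\le(s_1/s)\Lambda(I(s))+Z(D)+nE(s_1).$$

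With $\rho=D/D_0$, these bounds give $\rho\le Ce^{2r}+Ce^r\sqrt{\rho(1+\log\rho)}$. Therefore $\log\rho\le Cr$ and $x\le C\kappa r$.

Let $m'$ divide $K$ into parts of equal mass. We apply (7) to $(m',\tau)$ with $u=s$. For large $b$,

$$e_{m'}(\tau)\ge nE(\tau)-Z(D_0)\ge\sqrt{\kappa D_0},$$

so the last term of (7) is at most $\kappa\log(\sqrt{2\rho}\,\tau/s)\le C\kappa r$. The second term is $W\le Cx$.

For the other two terms, note that $Z(y_j)\le y_j/16$ for all $j$. Lemma 2(c) therefore gives

$$\sum_{j:\,y_j\le2D}\int_0^1[Z(y_j)-(1-v)y_j/4]_+\frac{dv}v\le Cx. \tag{10}$$

Suppose that $u\le s$ and that $I(u)$ misses $m'$, say by lying to its right. Adjoin the interval $A$ running from the left end of $K$ up to $I(u)$. Then $A\subset K_s$. If $j$ is least with $y_j\ge\Lambda(A\cup K)$, then $\Lambda(A)\ge y_j/4$ and

$$e(u)-e_{m'}(u)\le nu|A|-N(A)\le Z(y_j)-(1-u/s)y_j/4.$$

If $I(u)$ contains $m'$, then $e(u)\le e_{m'}(u)$. So by (10), the first term of (7) is at most $Cx$.

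For $s<u\le\tau$, assign to $u$ the least $j$ with $y_j\ge np(u)$. Let $u_j$ be the supremum of the levels assigned to $j$. Then $nE(u)\ge(1-u/u_j)np(u_j)\ge(1-u/u_j)y_j/2$, while $e_{m'}(u)\ge nE(u)-Z(y_j)$. Consequently

$$\tfrac12nE(u)-e_{m'}(u)\le Z(y_j)-(1-u/u_j)y_j/4.$$

By (10), $\int_s^\tau e_{m'}\,du/u\ge b\kappa r/2-Cx$.

Thus (7) reads $0\le C\kappa r-b\kappa r/2$, which is false for large $b$. Hence $\hat t\ge s\ge\lambda_{\nu/8}$.

*Step 5: the $L_1$ bound.* We follow an argument of Birgé (1997). Let $F_n$ and $F$ be the empirical and true distribution functions, and put $\Delta=\|F_n-F\|_\infty$. Let $\bar F_m$ be the greatest convex minorant of $F_n$ to the left of $m$, and its least concave majorant from $m$ on. Apart from a possible atom at $m$, it has density $\bar f_m$.

Define $g=s$ on $I(s)$ and $g=\min(f,s)$ elsewhere. This function is unimodal with mode $\hat m$. Since $ns|I(s)|\le N(I(s))$, we have $\|g-f\|_1\le2E(s)+2\Delta$.

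Marshall's lemma states that $\|\bar F_m-H\|_\infty\le\|F_n-H\|_\infty$ whenever $H$ is convex to the left of $m$ and concave to its right. Applying it to $F$ and to the integral of $g$ gives

$$\|\bar F_{\hat m}-\bar F_\mu\|_\infty\le C\{\Delta+E(s)\}.$$

If $\mu<\hat m$, then $\bar f_{\hat m}-\bar f_\mu$ is nonpositive to the left of $\mu$, nondecreasing between $\mu$ and $\hat m$, and nonnegative afterwards. The other order is symmetric. There is thus one change of sign, and $\|\bar f_{\hat m}-\bar f_\mu\|_1\le2\|\bar F_{\hat m}-\bar F_\mu\|_\infty$.

Finally, $\|\bar f_{\hat m}-\hat g\|_1\le e(\hat t)/n\le\sqrt{\kappa/n}$, and Step 4 gives $E(s)\le\sqrt{8/\nu}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\Delta\le\sqrt{\kappa/n}$ except with probability $2e^{-2\kappa}$. ∎

### Proof of Theorem 2

We place the top of $f$ along a random path in a binary tree and use a truncated second moment. For second moment bounds on hidden paths, see Arias-Castro, Candès, Helgason and Zeitouni (2008).

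Write $\nu=C_\epsilon n$, $w=V(\lambda)$ and $E=E(\lambda)$. For $x\in K_\lambda$, let $\pi(x)$ be the fraction of the volume of $K_\lambda$ whose first coordinate is at most that of $x$. Preimages of intervals under $\pi$ are convex.

Let $J_\theta(2^{-k})$ be the nested closed dyadic intervals containing $\theta$. Extend them to a nested family of closed intervals $J_\theta(y)$ of length $y\in[0,1]$. Define $f_\theta$ by replacing $K_t$ with $\pi^{-1}(J_\theta(V(t)/w))$ for $\lambda<t\le M$. Put $g_\theta=(f_\theta-\lambda)_+$.

Let $Q_\theta$ and $Q_0$ be the laws of Poisson processes with intensities $n'f_\theta$ and $n'\min(f,\lambda)$, where $n'=\eta\nu$. It suffices to show that $\int Q_\theta\,d\theta$ approaches $Q_0$ in total variation as $\eta\to0$, uniformly in $f$ and $\nu$. Indeed, first take $n'/n$ large, so that each process has at least $n$ points with probability near one. Then take $C_\epsilon$ large and retain $n$ of the points at random.

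Put $\rho=\lambda w/E$. Lemma 1(a) gives $\nu E=1+\rho$. If $\rho<1$, then $Q_\theta$ and $Q_0$ differ by at most $n'E\le2\eta$. So assume that $\rho\ge1$. Lemma 1(c) becomes

$$n'\int_\lambda^{\lambda(1+y)}\alpha\le\eta\log(1+2\rho y). \tag{11}$$

The function $U_\theta(a)=\sum_i\min\{a,\log_+(f_\theta(X_i)/2\lambda)\}$ is concave and nondecreasing in $a$. Since $p(u)\le2E(u/2)$, (11) bounds its mean under $Q_\theta$ by $2\eta\log(1+2\rho e^a)$. At $a_0=1+\log\rho$ this is at most $4\eta a_0$. Hence the event $\Omega_\theta=\{U_\theta(a_0)\le\sqrt\eta\,a_0\}$ has $Q_\theta$-probability at least $1-4\sqrt\eta$. On this event, $U_\theta(a)\le\sqrt\eta\max(a,a_0)$ for all $a\ge0$.

Suppose that $\theta$ and $\theta'$ share exactly $k$ initial binary digits, which has probability $2^{-k-1}$. Write $g=g_\theta$ and $g'=g_{\theta'}$. Since $(t-\lambda)V(t)\le E$, almost everywhere

$$\min(g,g')\le\lambda y_k,\qquad y_k=2^{k+1}/\rho.$$

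Let $\mathcal L_g=e^{-n'\int g}\prod_i(1+g(X_i)/\lambda)$ be the likelihood ratio with respect to $Q_0$, and put $g_0=\min(g,g',\lambda)$. On $\Omega_\theta$,

$$\mathcal L_g\mathcal L_{g'}=\mathcal L_{\max(g,g')}\mathcal L_{\min(g,g')}\le\mathcal L_{\max(g,g')}\mathcal L_{g_0}\,e^{\sqrt\eta(k+2)}.$$

For if $y_k\le1$, then $g_0=\min(g,g')$. Otherwise $\mathcal L_{\min(g,g')}/\mathcal L_{g_0}\le\exp U_\theta(\log y_k)$, and both $a_0$ and $\log y_k$ are at most $k+2$.

Put $z=\lambda\min(1,y_k)$. Using $g\min(g,z)\le2\int_0^z(g-u)_+du$ and (11), we find

$$\log\mathbb E_0\,\mathcal L_{\max(g,g')}\mathcal L_{g_0}=\frac{n'}\lambda\int\max(g,g')\,g_0\le8n'\int_\lambda^{\lambda+z}\alpha\le8\eta\log(1+2^{k+2}).$$

Thus, under $Q_0$, the variable $\int\mathcal L_{g_\theta}1_{\Omega_\theta}\,d\theta$ has mean at least $1-4\sqrt\eta$ and second moment at most $\sum_k2^{-k-1}e^{C\sqrt\eta(k+1)}$. Both bounds tend to one. The omitted part has mean at most $4\sqrt\eta$, so $\int\mathcal L_{g_\theta}d\theta\to1$ in $L_1(Q_0)$. ∎

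### Proof of Theorem 3

We construct a statistic from two independent samples of size $n$, with $n$ larger than a constant, for which each of the two error probabilities is at most $0.1$. Taking the median over $C\log(1/\epsilon)$ disjoint blocks then proves the theorem.

The first sample narrows down a family of test functions, in the spirit of Robertson and Cryer (1974). The second applies split likelihood ratio tests, as in Wasserman, Ramdas and Balakrishnan (2020).

*A graph of ellipsoids.* Let $qB$ denote the dilate of an ellipsoid $B$ about its center. For $q\ge1$, $B\subset B'$ implies $qB\subset qB'$. Fix a maximal family $\mathcal B$ of ellipsoids in which no two distinct members satisfy both $B\subset2B'$ and $B'\subset2B$.

Say that $B\in\mathcal B$ *represents* a convex body $K$ if $B\subset K\subset4dB$. By John's theorem there is an ellipsoid $B_0$ with $B_0\subset K\subset dB_0$. Maximality, applied to $B_0/2$, shows that $K$ has a representative.

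The vertices of the graph are the pairs $(B,a)\in\mathcal B\times2^{\mathbb Z}$. Two vertices are adjacent if their amplitudes $a$ differ by a factor of at most two, and their ellipsoids represent nested bodies whose volumes differ by a factor of at most two.

All degrees are at most $C$. Indeed, after mapping $B$ to the unit ball, its neighbors form a separated subset of a fixed compact set of ellipsoids. If $B,B'$ represent $K,K'$, then Minkowski interpolation from $K\cap K'$ to each body gives

$$\operatorname{dist}((B,a),(B',a'))\le2+\log_2\frac{|K||K'|}{|K\cap K'|^2}+\Big|\log_2\frac a{a'}\Big|. \tag{12}$$

Let $\Psi(v,R)$ consist of the functions $\psi=\max_ja_j1_{I_j}$, where the $(B_j,a_j)$ form a nonempty selection from a walk of at most $R$ vertices starting at $v$, and each $I_j$ is $B_j$ or $4dB_j$. There are at most $e^{CR}$ such choices. Put

$$T_t(\psi)=\sum_i\log(1+\psi(X_i))-nt\int\psi,$$

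and let $H(\psi,x)$ be the value of $t$ at which $T_t(\psi)=x$.

*The estimator.* Let $C_1$ and $C_2$ be the integers in Lemmas 3 and 4 below, and put $C_3=2(C_1+C_2)$. Choose constants $A_0,\ldots,A_4$ in turn, each sufficiently large in terms of $d$ and its predecessors. Put $R_k=2^k$.

Let $s_0$ and $s_1$ be the smallest and largest volumes of simplices spanned by the first sample. Let $k_0$ be least with $R_{k_0}\ge A_4\log(ns_1/s_0)$. Start from $v_{k_0}=(B,1)$, where $B$ represents the largest simplex.

Given $v_k$, use the first sample to maximize $H(\psi,A_2R_k)$ over pairs $(v,\psi)$ with

$$\operatorname{dist}(v,v_k)\le C_3R_k,\qquad\psi\in\Psi(v,C_1R_k).$$

Let $v_{k-1}$ be the maximizing $v$, breaking ties in a fixed order. Finally, using the second sample, put

$$\hat M=\max_{0\le k\le k_0}\ \max_{\psi\in\Psi(v_k,(C_1+C_3)R_k)}H(\psi,A_0R_k).$$

If $f\le M$, then $\mathbb E\,e^{T_M(\psi)}\le1$. Conditioning on the first sample shows that $\hat M>M$ has probability at most $\sum_ke^{(C-A_0)R_k}\le0.01$. This proves (a).

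*Notation for part (b).* Put

$$\nu=n/A_1,\qquad\sigma=\lambda_\nu,\qquad\lambda=\lambda_{n/A_3},\qquad w=p(\sigma)/\sigma,\qquad a^*=1/(\nu E(\sigma)).$$

By Lemma 1(a), $a^*\le1$ and $\nu\sigma wa^{*2}=1$.

Choose a convex body $K^*\supset K_\sigma$ of volume $w$ that is comparable by inclusion with every $K_t$. It is obtained by interpolating between level sets, or by enlarging the support. Let $v^*$ consist of a representative of $K^*$ and an amplitude within a factor of two of $a^*$.

Write $r(t)=\nu\int_t^\sigma\alpha$. By Lemma 1(d), $r(\lambda)$ can be made as large as we wish through the choice of $A_3$. Let $k^*$ be least with $R_{k^*}\ge r(\lambda)$. Put $t_{k^*}=\lambda$, and for $k>k^*$ define $t_k$ by

$$n\int_{t_k}^\lambda\alpha=A_2^{3/2}R_k.$$

For $k\ge k^*$, abbreviate $t=t_k$, $R=R_k$, $r=r(t)$ and $L=\log(\sigma/t)$. Applying Lemma 1(b) at $\lambda$ and then at $\sigma$ gives

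$$R/2\le r\le e^R,\qquad A_1\le e^R,\qquad L\le2R,\qquad V(t)\le e^{4R+4}w. \tag{13}$$

We also have

$$r=\nu\int_t^\infty V(u)\log\frac{\min(u,\sigma)}t\,du,\qquad\sigma-t\le r\sigma a^*,\qquad\nu E(\sigma)L\le L+\sqrt{(2+L)r}. \tag{14}$$

The first relation is Fubini's theorem, and the second follows from the monotonicity of $\alpha$. For the third, Lemma 1(a) gives $\nu E(\sigma)\le1+\sqrt{\nu\sigma V(\sigma)}$, while the first gives $r\ge\nu\sigma V(\sigma)L^2/(2+L)$.

We use two facts about the empirical distribution function $\Gamma_n$ of a uniform sample. The probability that $\Gamma_n(u)>100u$ for some $u$ is $0.01$ (Daniels (1945)). The probability that $\Gamma_n(u)<u/2$ for some $u\ge u_0$ is at most $e^{-nu_0/8}$ (Wellner (1978)).

**Lemma 3.** *There are $C_1$ and $c_1>0$, depending only on $d$, such that the following hold with probability at least $0.98$. We have $N(K_\sigma)\ge A_1/2$, and for every $k\ge k^*$ some $\psi\in\Psi(v^*,C_1R)$ has $T_t(\psi)\ge c_1A_1r$.*

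**Proof.** Since $np(\sigma)\ge A_1$, we may assume that $N(K_u)\ge np(u)/2$ for all $u\le\sigma$.

Let $b=20(4d)^d$. Split the integral in (14) at $\min(\sigma,bt)$, writing $r=r_1+r_2$. If $\sigma\le bt$, then $r_2=\nu E(\sigma)L\le r/2$ by (14), because $r$ is large. There are therefore two cases.

Suppose first that $r_1\ge r/2$. For dyadic $a\le1/2$ with $u_a=t(1+2a)\le\sigma$, we have

$$r_1\le C\sum_a\nu ta^2V(u_a),\qquad\nu ta^2V(u_a)\le(a/a^*)^2V(u_a)/w.$$

By (13) and (14), both $a/a^*$ and $V(u_a)/w$ are at most $e^{CR}$. Discard the terms for which either ratio is below $e^{-C'R}$. For a suitable $C'$, their sum is at most one.

Let $B_a$ represent $K_{u_a}$ for the remaining $a$, and put $\psi=\max_aa1_{B_a}$. There are at most $CR$ of these nested bodies, so the bounds (12) telescope and $\psi\in\Psi(v^*,C_1R)$. Also $\nu t\int\psi^2\ge cr$.

Where $\psi>0$, we have $f\ge t(1+2\psi)$ and $\psi\le1/2$. Hence

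$$\log\mathbb E\,e^{-T_t(\psi)/2}\le n\int\big\{f\,((1+\psi)^{-1/2}-1)+t\psi/2\big\}\le-\frac{nt}4\int\psi^2.$$

So $T_t(\psi)\ge cA_1r$ except with probability $e^{-cA_1R}$. The sum of these probabilities over $k$ is small.

Suppose next that $\sigma>bt$ and $r_2\ge r/2$. For $j\ge1$ with $b^jt\le\sigma$, let $B_j$ represent $K_{b^jt}\cup K^*$. The volume of this body is at least $w$ and at most $p(b^jt)/(b^jt)$. Put $\psi=\max_j2^j1_{4dB_j}$.

By (14), $a^*\ge1/(2r)$, so (12) and (13) again give $\psi\in\Psi(v^*,C_1R)$. Moreover,

$$t\int\psi\le\frac1{10}\sum_jp(b^jt),\qquad\sum_i\log(1+\psi(X_i))\ge\frac{n\log2}2\sum_jp(b^jt).$$

Since $r_2\le2\nu\log b\sum_jp(b^jt)$, the result follows. ∎

**Lemma 4.** *There is $C_2$, depending only on $d$, such that the following holds with probability at least $0.98$. Suppose that $k>k^*$, $\operatorname{dist}(v,v^*)\le2C_3R$, $\psi\in\Psi(v,C_1R)$ and $T_t(\psi)\ge A_2R$. Then one of the vertices defining $\psi$ is within $C_2R$ of $v^*$.*

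**Proof.** Attach to each $X_i$ a mark $Y_i$, uniform on $(0,f(X_i))$. A mark exceeds $u$ with probability $E(u)$. So we may assume that, for every $u$, at most $100nE(u)$ marks exceed $u$.

Put $\phi=\log(1+\psi)$. Form $\tilde T$ from $T_t(\psi)$ by replacing $\phi(X_i)$ with $[\phi(X_i)-4\log(Y_i/t)]_+$ whenever $Y_i>\sigma$. Put $y=\sqrt{1+\psi}-1$, and note that

$$\int_t^\infty[(1+y)t^2/u^2-1]_+\,du=t(\sqrt{1+y}-1)^2\le ty^2/4.$$

If $\psi$ has $m\le C_1R$ terms and $y_j=\sqrt{1+a_j}-1$, it follows that

$$\log\mathbb E\,e^{\tilde T/2}\le n\int\Big\{(\min(f,\sigma)-t)y-\frac{ty^2}4\Big\}\le n\sum_j\Big\{(\sigma-t)y_j|I_j\cap K_t|-\frac{ty_j^2|I_j|}{4m}\Big\}.$$

Put $\beta=y_j/a^*$, $\xi=|I_j\cap K_t|/w$ and $\omega=|I_j|/w$. By (14), the $j$th contribution is at most

$$A_1\Big\{r\beta\xi-\frac{t\beta^2\omega}{4m\sigma}\Big\}.$$

Suppose that this exceeds one. Then (13) gives $\beta\xi\ge e^{-CR}$ and $\beta\omega\le e^{CR}\xi$, and we also have $\xi\le\min(\omega,e^{CR})$. These inequalities place $\beta$, $\xi$ and $\omega$ between $e^{-CR}$ and $e^{CR}$. The same is then true of $a_j/a^*=\beta(2+y_j)$.

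Apply (12) to $I_j,K_t$ and to $K_t,K^*$. This puts $(B_j,a_j)$ within $C_2R$ of $v^*$, with a constant $C_2$ that does not involve $C_3$ or the $A_i$.

If no vertex is that close, then $\log\mathbb E\,e^{\tilde T/2}\le C_1R$. A union bound over the $e^{CR}$ candidates gives $\tilde T\le CR$ for all of them, except with probability $e^{-R}$. These probabilities have a small sum over $k>k^*$. Finally, (14) and Lemma 1(c) give

$$T_t(\psi)-\tilde T\le400nE(\sigma)L+400n\int_\sigma^{\sigma(1+\|\psi\|_\infty)}\alpha\le CA_1\{R+\sqrt{Rr}+\log(1+\|\psi\|_\infty/a^*)\}.$$

Here $\|\psi\|_\infty\le e^{CR}a^*$ and $r\le2A_2^{3/2}R/A_1$. Thus $T_t(\psi)\le CA_1A_2^{3/4}R<A_2R$. ∎

**Proof of the Theorem.** We first check the starting point. All observations have barycentric coordinates in $[-1,1]$ relative to the largest simplex. They therefore lie in a parallelepiped of volume $2^dd!\,s_1$ determined by $d+1$ of them. Except with probability $n^{d+1}2^{-(n-d-1)}$, this set has $P$-measure at least $1/2$. Since $E(\lambda)\le1/4$ for large $n$, it follows that $1/\lambda\le Cs_1$.

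By Lemma 3, $K^*$ contains $d+1$ observations. So its intersection with the convex hull of the sample has volume at least $s_0$, and $s_0\le w\le Cs_1$. Since $a^*\ge1/n$, (12) gives

$$\operatorname{dist}(v_{k_0},v^*)\le C\log(ns_1/s_0).$$

Also $\alpha(\sigma)=wa^*\ge s_0/n$ and $\alpha(\lambda)\le1/\lambda$. The definition of $\lambda$ then gives

$$r(\lambda)\le\frac{A_3}{A_1}\log\frac{\alpha(\lambda)}{\alpha(\sigma)}\le CA_3\log(ns_1/s_0).$$

For large $A_4$ we therefore have $k_0\ge k^*$, and

$$\operatorname{dist}(v_k,v^*)\le C_3R_k \tag{15}$$

holds at $k=k_0$.

Suppose that (15) holds at some $k>k^*$. Then $v^*$ is admissible in the search. By Lemma 3 and $c_1A_2^{3/2}\ge A_2$, the maximum found is at least $t_k$. The maximizing $\psi$ therefore has $T_{t_k}(\psi)\ge A_2R_k$, and Lemma 4 gives

$$\operatorname{dist}(v_{k-1},v^*)\le(C_1+C_2)R_k=C_3R_{k-1}.$$

So (15) holds at $k^*$.

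Now apply Lemma 3 to the second sample. It gives a function

$$\psi\in\Psi(v^*,C_1R_{k^*})\subset\Psi(v_{k^*},(C_1+C_3)R_{k^*})$$

with $T_\lambda(\psi)\ge c_1A_1R_{k^*}/2\ge A_0R_{k^*}$. Hence $\hat M\ge\lambda$. The exceptional probabilities sum to less than $0.1$. ∎
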